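\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\snorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for High Dimensional\\
Federated Dual Averaging with Gradient Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Liang, Peng and Zhang for decentralized federated dual averaging, without and with gradient tracking (DFedDA and DFedDA-GT). Their proof solves five coupled recursive inequalities. We give one short proof for both algorithms that needs none of them. Co-coercivity supplies a negative multiple of the mean squared gradient, centered at the optimum. The deviation between clients is a linear function of the same centered gradients, so that negative term pays for it. The proof also lowers the factor $(\log d)^2$ in the noise term to $(\log d)^{1/2}$. For DFedDA-GT it displays an $O(1/R)$ initialization term, which the original proof absorbs into a constant. We show that the bound with a universal constant is false without such a term, and that a suitable initialization removes it.
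\end{abstract}

\section{Introduction}

Federated learning trains one model on data held by many devices \citep{mcmahan}. To save \textbf{communication}, each device takes several gradient steps between exchanges. Under \textbf{data heterogeneity} these steps pull the devices apart. Gradient tracking \citep{dilorenzo,nedic,quli,xu} counters this with a correction to each local gradient, and it can be combined with local steps \citep{scaffold,kgt}.

High dimension is a separate obstacle, since the Euclidean variance of the gradient noise can grow linearly in the dimension $d$. Mirror maps adapted to the $\ell_1$ norm make this dependence logarithmic \citep{sst}, and federated dual averaging \citep{yuan} brings mirror maps to the federated setting.

Liang, Peng and Zhang \citep{lpz} joined the two techniques on an arbitrary communication graph. Their main result, \citep[Theorem 4.1]{lpz}, gives rates for DFedDA and DFedDA-GT on convex objectives. Its proof follows the local drift, the consensus error and the tracking error. Each is bounded in terms of the others, and the resulting systems are solved by induction over blocks of rounds. This raises a question:

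\medskip
\noindent\textit{\textbf{Can these rates be proved without coupling the error terms to one another?}}

\subsection{Contribution}

They can. Table~\ref{tab} compares the two arguments.

\begin{enumerate}
\item We prove both rates at once, under the assumptions of \citep[Theorem 4.1]{lpz} and with a smaller power of $\log d$ (Theorem~\ref{thm:main}). The proof combines one descent inequality with one estimate for a linear recursion. The only results we quote are two textbook facts of convex analysis (Lemmas~\ref{lem:mirror} and~\ref{lem:smooth}).

\item We make the cost of initializing the trackers explicit. This corrects the printed DFedDA-GT statement, which omits a quantity present in its proof. Proposition~\ref{prop:counter} shows that a correction is necessary, and Corollary~\ref{cor:init} gives the two senses in which the printed rate holds. Neither is used to prove Theorem~\ref{thm:main}.
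\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & \textbf{Proof in \citep{lpz}} & \textbf{This proof}\\
\midrule
Deviation estimates & five coupled recursions & one linear estimate\\
How they are solved & block induction, weighted potential & triangle inequality\\
Noise & Burkholder--Davis--Gundy inequality & one scalar moment bound\\
The two algorithms & closed by separate arguments & closed by the same argument\\
Factor in the noise term & $(\log d)^2$ & $(\log d)^{1/2}$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

\section{Problem Formulation}

Client $m\in[M]=\{1,\dots,M\}$ has a differentiable objective $f_m(w)=\E_{\xi\sim\mathcal D_m}F(w;\xi)$ on $\RB^d$, $d\ge3$. The clients seek a minimizer $w^*$ of $f=\frac1M\sum_m f_m$, which is assumed to exist. In particular $\sum_m\nabla f_m(w^*)=0$.

\paragraph{Notation}
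Let $p=2\log d$, $1/p+1/q=1$ and $J=\frac1M\one\one^\top$. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. The vectors $a^1,\dots,a^M$ of the clients are collected as the columns of a matrix $A$. For a random matrix $A$, and for a sequence $(A_r)_{0\le r<R}$ of such matrices, put
\[
|A|=\Big(\frac1M\sum_{m=1}^M\E\norm{a^m}_p^2\Big)^{1/2},
\qquad
\snorm{A}=\Big(\frac1R\sum_{r=0}^{R-1}|A_r|^2\Big)^{1/2}.
\]
Both satisfy the triangle inequality.

\subsection{Basic Assumptions}

The following are the hypotheses of \citep[Theorem 4.1]{lpz}.

\begin{assumption}[Convexity]\label{a:cvx}
Every $f_m$ is convex.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
$\norm{\nabla f_m(w)-\nabla f_m(v)}_\infty\le L\norm{w-v}_1$ for all $m,w,v$.
\end{assumption}

\begin{assumption}[Sub-Gaussian noise]\label{a:noise}
For all $m$ and $w$, each coordinate $y$ of $\nabla F(w;\xi)-\nabla f_m(w)$, with $\xi\sim\mathcal D_m$, satisfies $\E e^{\lambda y}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\RB$. In particular $\E y=0$.
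\end{assumption}

\begin{assumption}[Mixing gossip]\label{a:mix}
The gossip matrix $U=[u_{jm}]\in\RB^{M\times M}$ is symmetric and doubly stochastic, and $\sigma_2:=\norm{U-J}_{\mathrm{op}}<1$.
\end{assumption}

Doubly stochastic matrices have nonnegative entries, including on the diagonal; this is also used in \citep[Lemma A.7]{lpz}. The mixing time is
\[
\tau=\frac{\log 4M}{2\log(1/\sigma_2)}\vee1,
\qquad\text{so that}\qquad \sigma_2^{\tau}\le\frac1{2\sqrt M}.
\]

\subsection{Mirror Map}

Let $h(w)=\frac1{2(q-1)}\norm{w}_q^2$. Its conjugate is $h^*(z)=\frac1{2(p-1)}\norm{z}_p^2$, and $\nabla h^*$ is the inverse of $\nabla h$.

\begin{lemma}[{\citep[Lemmas 15 and 17]{shalev}}]\label{lem:mirror}
The function $h$ is $1$-strongly convex for $\norm{\cdot}_q$, and $\norm{\nabla h^*(z)-\nabla h^*(z')}_q\le\norm{z-z'}_p$ for all $z,z'$.
\end{lemma}

\begin{lemma}[{\citep[Theorem 2.1.5]{nesterov}}]\label{lem:smooth}
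Let $\norm{\cdot}$ be a norm on $\RB^d$ with dual $\norm{\cdot}_*$. If $\phi$ is convex and $\norm{\nabla\phi(v)-\nabla\phi(w)}_*\le\beta\norm{v-w}$ for all $v,w$, then
\[
\frac1{2\beta}\norm{\nabla\phi(v)-\nabla\phi(w)}_*^2
\le\phi(v)-\phi(w)-\inner{\nabla\phi(w)}{v-w}
\le\frac\beta2\norm{v-w}^2 .
\]
\end{lemma}

We call the left inequality co-coercivity. Since $d^{1/p}=\sqrt e$, we have $\norm{x}_p\le\sqrt e\norm{x}_\infty$ and $\norm{x}_1\le\sqrt e\norm{x}_q$. So Lemma~\ref{lem:smooth} applies to each $f_m$ and to $f$, with the norm $\norm{\cdot}_q$ and the constant $\beta:=eL$. It applies to $h^*$ with the norm $\norm{\cdot}_p$ and the constant $1$.

\section{Algorithm}

We recall \citep[Algorithm 1]{lpz}, with server step size $\eta_s=1$ as in their theorem. There are $R$ rounds of $K$ local steps. The client step size is $\eta$, and we put $\gamma=K\eta$.

\subsection{Local Steps and Gossip}

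All clients start from $z_{0,0}^m=\nabla h(w_0)$. For $0\le r<R$ and $0\le k<K$,
\begin{equation}\label{eq:alg}
w_{r,k}^m=\nabla h^*(z_{r,k}^m),\qquad
z_{r,k+1}^m=z_{r,k}^m-\eta\big(\nabla F(w_{r,k}^m;\xi_{r,k}^m)+c_r^m\big),\qquad
Z_{r+1,0}=Z_{r,K}U .
\end{equation}
Given the initialization and all earlier steps, $\xi_{r,k}^m$ has law $\mathcal D_m$. Client $m$ outputs $\hat w^m=\frac1R\sum_{r=0}^{R-1}w_{r,0}^m$. DFedDA is the case $c_r^m=0$.

\subsection{Gradient Tracking}

DFedDA-GT updates the trackers by
\begin{equation}\label{eq:gt}
C_{r+1}=C_r+\gamma^{-1}(Z_{r,K}-Z_{r,0})(I-U).
\end{equation}
We allow any $C_0$ with $C_0\one=0$ and $|C_0|<\infty$. The choice in \citep{lpz} is
\begin{equation}\label{eq:init}
C_0=-\hat G(I-U),
\end{equation}
where column $m$ of $\hat G$ is one stochastic gradient of $f_m$ at $w_0$.

\section{Rate of Convergence under Convexity}

\subsection{Convergence Results}

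Assume $w_0\ne w^*$, and define
\begin{gather*}
\Err=\frac1M\sum_{m=1}^M\E\{f(\hat w^m)-f(w^*)\},\qquad
D=h(w^*)-h(w_0)-\inner{\nabla h(w_0)}{w^*-w_0},\\
\gE_M^*=\frac1M\sum_{m=1}^M\norm{\nabla f_m(w^*)}_p^2,\qquad
\gE_0=\frac1M\sum_{m=1}^M\E\norm{c_0^m+\nabla f_m(w^*)}_p^2 .
\end{gather*}
The bounds in \citep{lpz} correspond to $w_0=0$, for which $D=h(w^*)$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:cvx}--\ref{a:mix} hold and let $R,K\ge1$.

\textbf{\textsc{DFedDA:}} For a suitable $\eta>0$,
\[
\Err\lesssim\frac{\tau LD}{R}+\frac{(\tau^2L\gE_M^*D^2)^{1/3}}{R^{2/3}}+\frac{\sigma(\tau D\log d)^{1/2}}{(RK)^{1/2}} .
\]

\textbf{\textsc{DFedDA-GT:}} For a suitable $\eta>0$,
\[
\Err\lesssim\frac{\tau^2LD+\tau(L\gE_0D^2)^{1/3}}{R}+\frac{\tau\sigma(D\log d)^{1/2}}{(RK)^{1/2}} .
\]
\end{theorem}

Theorem~\ref{thm:steps} gives a version with explicit constants for every sufficiently small step size.

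\subsection{Comparison with the Original Statement}

The DFedDA bound implies the one in \citep{lpz}, which has $(\log d)^2$ in place of $(\log d)^{1/2}$. For DFedDA-GT, the bound printed there is
\begin{equation}\label{eq:printed}
\Err\le C\Big(\frac{\tau^2LD}{R}+\frac{\tau\sigma D^{1/2}(\log d)^2}{(RK)^{1/2}}\Big).
\end{equation}
The proof of \citep[Theorem B.2]{lpz} produces a further term of order $L\mathcal S_0^{1:\tau}/(MR)$, where $\mathcal S_0^{1:\tau}$ collects the consensus and tracking errors of the first $\tau$ rounds. It then treats $\mathcal S_0^{1:\tau}$ as a constant. So the $C$ obtained there depends on the initialization, and our $\gE_0$ term spells out that dependence. We recover \eqref{eq:printed} in this sense, and also with a universal $C$ after a better initialization.

\begin{corollary}\label{cor:init}
Consider DFedDA-GT in the setting of Theorem~\ref{thm:main}.
\begin{enumerate}
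\item[(a)] The bound \eqref{eq:printed} holds with $C\lesssim1+(\gE_0/(\tau^3L^2D))^{1/3}$. For the initialization \eqref{eq:init}, this is independent of $R$ and $K$, and $\gE_0\lesssim\gE_M^*+L^2D+\sigma^2\log d$.
\item[(b)] Let $C_0=-\hat G(I-W)$, where each column of $\hat G$ averages $K$ stochastic gradients at $w_0$. Suppose that $W=J$, or that $W=U^t$ with $t\ge\tau\max\{1,\frac12\log_2(\gE_M^*/(L^2D))\}$. Then \eqref{eq:printed} holds with a universal $C$.
\end{enumerate}
\end{corollary}

With the initialization \eqref{eq:init}, no proof can give \eqref{eq:printed} with a universal $C$.

\begin{proposition}\label{prop:counter}
For all $d\ge3$, $K\ge1$ and $R\ge2$, there is an instance of Assumptions~\ref{a:cvx}--\ref{a:mix} with $M=2$, $L=1$, $\sigma=0$, $\tau=3/2$, $w_0=0$ and $D=(p-1)/2$, on which DFedDA-GT initialized by \eqref{eq:init} has $\Err>1/5$ for every $\eta>0$.
\end{proposition}

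Both statements are proved in Appendix~\ref{app:init}.

\section{An Overview of the Proof}

This section sets up the argument and states its three lemmas, all under Assumptions~\ref{a:cvx}--\ref{a:mix}. Appendix~\ref{app:main} proves and combines them.

\subsection{Centering at the Optimum}

Subtract $\nabla f_m(w^*)$ from each gradient and add it to the tracker, as is done for Euclidean gradient tracking in \citep[Lemma 1]{acs}. For $0\le k\le K$ let
\[
x_{r,k}^m=\frac1K\sum_{j=0}^{k-1}\big(\nabla F(w_{r,j}^m;\xi_{r,j}^m)-\nabla f_m(w^*)\big),
\qquad b_r^m=c_r^m+\nabla f_m(w^*),
\]
and abbreviate $X_r=X_{r,K}$ and $Z_r=Z_{r,0}$. Then \eqref{eq:alg} and \eqref{eq:gt} become
\begin{gather}
Z_{r,k}=Z_r-\gamma\big(X_{r,k}+\tfrac kKB_r\big),\qquad
Z_{r+1}=\big(Z_r-\gamma(X_r+B_r)\big)U,\label{eq:Z}\\
B_{r+1}=B_r\quad\text{(DFedDA)},\qquad
B_{r+1}=B_rU-X_r(I-U)\quad\text{(DFedDA-GT)}.\label{eq:B}
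\end{gather}
In both cases $B_0\one=0$, and so $B_r\one=0$ for all $r$. With bars for the client averages of $Z_r$ and $X_r$, it follows that
\begin{equation}\label{eq:mean}
\bar z_{r+1}=\bar z_r-\gamma\bar x_r .
\end{equation}

The proof compares two numbers: the size $S$ of the centered gradients, and the deviation $\delta$ of the clients from their average. They are defined by
\[
S^2=\frac1{RKM}\sum_{r<R,\;k<K,\;m}\E\norm{\nabla f_m(w_{r,k}^m)-\nabla f_m(w^*)}_p^2,
\qquad
\delta=\max_{0\le k<K}\snorm{(Z_{r,k}-Z_rJ)_r}.
\]
Both are finite, because $\nabla f_m$ and $\nabla h^*$ are Lipschitz and the noise is square integrable. With $\nu^2=2p\sigma^2/K$ we have
\begin{equation}\label{eq:X}
\snorm{(X_{r,k})_r}\le S+\nu\qquad(0\le k\le K).
\end{equation}
Indeed, split each summand of $x_{r,k}^m$ into a centered exact gradient and noise. The exact gradients contribute at most $S$ by Jensen's inequality. The noise contributes at most $\nu$ by the moment bound in Lemma~\ref{lem:noise}.

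\subsection{The Descent Inequality}

We analyze \eqref{eq:mean} as ordinary dual averaging, but use co-coercivity at the step where \citep{lpz} uses convexity. This gains the term $S^2/\beta$ on the left.

\begin{lemma}\label{lem:descent}
For both algorithms and every $\gamma>0$,
\[
\Err+\frac{S^2}{\beta}\le\frac{2D}{\gamma R}+\gamma(S+\nu)^2+2\beta\delta^2 .
\]
\end{lemma}

\subsection{Bound for the Deviation}

Because of this gain, it is enough to bound $\delta$ in terms of $S$. We can therefore treat $X$ as an arbitrary input to the linear recursions \eqref{eq:Z} and \eqref{eq:B}, and ignore its dependence on the iterates. A gossip recursion amplifies a zero-sum input by at most $3\tau$ (Lemma~\ref{lem:gossip}). Applied to \eqref{eq:Z}, this gives the following.

\begin{lemma}\label{lem:dev}
For both algorithms, $\delta\le\gamma\tau\big(7(S+\nu)+4\snorm{B}\big)$.
\end{lemma}

\subsection{What Gradient Tracking Changes}

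The algorithms differ only in $\snorm{B}$. Without tracking, $B_r$ is constant. With tracking, it obeys a second gossip recursion, which forgets $B_0$ at the price of one more factor $\tau$.

\begin{lemma}\label{lem:track}
For DFedDA, $\snorm{B}=(\gE_M^*)^{1/2}$. For DFedDA-GT, $\snorm{B}\le6\tau(S+\nu)+(3\tau\gE_0/R)^{1/2}$.
\end{lemma}

Now insert Lemmas~\ref{lem:dev} and~\ref{lem:track} into Lemma~\ref{lem:descent}. The terms in $S^2$ cancel once $\gamma$ is a small multiple of $1/(\tau L)$ for DFedDA, or of $1/(\tau^2L)$ for DFedDA-GT. Tuning $\gamma$ in what remains gives Theorem~\ref{thm:main}.

\section{Related Work}

The algorithms and the form of the rates are due to Liang, Peng and Zhang \citep{lpz}, and we know of no other proof of their theorem. Their Lemmas 5.4--5.8 use smoothness to turn differences of gradients back into differences of iterates. This is what couples their error terms, and it is the step that we avoid.

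Two other papers are especially close. The tracker update \eqref{eq:gt} is that of $K$-GT, which Liu, Lin, Koloskova and Stich \citep{kgt} analyze for nonconvex Euclidean problems. They note that their bound depends on the initial heterogeneity unless the trackers start from a global average. Corollary~\ref{cor:init}(b) follows that idea. Alghunaim, Cai and Sayed \citep{acs} use the centered recursions \eqref{eq:Z} and \eqref{eq:B} with $K=1$, and unroll them as a convolution. Their spectral bounds are finer than ours, but concern strongly convex Euclidean problems without local steps. Other nearby results treat dual averaging with tracking \citep{lls}, convex Euclidean problems with local steps \citep{led}, and nonconvex mirror descent with tracking \citep{qiu}.

The individual tools are known. Bounding whole error sequences through the gains of linear recursions appears in \citep{xu,quli} and in the small-gain analysis of \citep{nedic}. Han \citep{han} views gradient tracking as a linear system in feedback with a co-coercive map. The averaged dual sequence, and the splitting of a sum at the mixing time, come from \citep{daw}. The potential in Lemma~\ref{lem:descent} is the usual one for dual averaging \citep{nesterovda}. Inequality \eqref{eq:three} is the three-point inequality of \citep[Lemma 5]{scaffold} with the co-coercivity term kept, and \eqref{eq:local} is as in \citep[Lemma F.1]{ghr}. The step size is tuned as in \citep{koloskova}. Our contribution is to observe that this one term, kept at the points where gradients are queried, pays for local drift, consensus error and tracking error together, with no need for a Euclidean norm.

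\section{Conclusion and Future Work}

The convex rates of DFedDA and DFedDA-GT follow from one descent inequality and one linear estimate. The factors $\tau$ and $\tau^2$ record whether that estimate is used once or twice. We have not treated the separate restarted algorithm for strongly convex objectives in \citep[Section 6]{lpz}, which requires high-probability bounds. We also leave open the best exponent of $\gE_0$ in Theorem~\ref{thm:main}.

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}[Noise]\label{lem:noise}
If $\zeta$ is the sum of the noise vectors in $n$ successive gradient queries of one client, then $\E\norm{\zeta}_p^2\le2pn\sigma^2$.
\end{lemma}

\begin{proof}
Let $s^2=n\sigma^2$, which we may assume positive. By successive conditioning, each coordinate $y$ of $\zeta$ satisfies $\E e^{\lambda y}\le e^{\lambda^2s^2/2}$. Take $\lambda=\sqrt p/s$ in $|y|^p\le(p/(e\lambda))^p(e^{\lambda y}+e^{-\lambda y})$ to get $\E|y|^p\le2(ps^2/e)^{p/2}$. By Jensen's inequality, $\E\norm{\zeta}_p^2\le(2d)^{2/p}ps^2/e\le2ps^2$.
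\end{proof}

\begin{remark}
As observed in \citep{lpz}, moment bounds can replace sub-Gaussianity. If the noise has mean zero and mean squared $\ell_p$ norm at most $v^2$, then by Lemma~\ref{lem:smooth} each summand raises $\E h^*(\zeta)$ by at most $v^2/2$. So $\E\norm{\zeta}_p^2\le pnv^2$, and Theorem~\ref{thm:steps} holds with $\nu^2=pv^2/K$.
\end{remark}

For a doubly stochastic $W$, Jensen's inequality gives $\norm{\sum_jW_{jm}a^j}_p^2\le\sum_jW_{jm}\norm{a^j}_p^2$. Summing over $m$, we get
\begin{equation}\label{eq:nonexp}
|AW|\le|A|,\qquad|A(I-W)|\le2|A| .
\end{equation}

\begin{lemma}[Gossip]\label{lem:gossip}
Let $V_{r+1}=V_rU+Y_r$, where $V_0\one=0$ and $Y_r\one=0$ for all $r$. Then
\[
\snorm{V}\le3\tau\snorm{Y}+(3\tau/R)^{1/2}\,|V_0| .
\]
\end{lemma}

\begin{proof}
If $A\one=0$, then $AU^t=A(U^t-J)$. The triangle and Cauchy--Schwarz inequalities, applied to each column, give
\begin{equation}\label{eq:decay}
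|AU^t|\le\norm{U^t-J}_F\,|A|\le\sqrt M\sigma_2^t\,|A|\le2^{-t/\tau}|A|\qquad(t\ge\tau).
\end{equation}
Put $\rho_t=1$ for $t<\tau$ and $\rho_t=2^{-t/\tau}$ for $t\ge\tau$. By \eqref{eq:nonexp} and \eqref{eq:decay}, $|AU^t|\le\rho_t|A|$ for all $t\ge0$. Since $1-2^{-1/\tau}\ge1/(2\tau)$,
\[
\sum_{t\ge0}\rho_t^2\le\sum_{t\ge0}\rho_t\le\tau+1+\frac{1/2}{1-2^{-1/\tau}}\le3\tau .
\]
Set $Y_r=0$ for $r<0$, so that $V_r=V_0U^r+\sum_{t\ge0}Y_{r-1-t}U^t$. As sequences in $r$, the first term has norm at most $(3\tau/R)^{1/2}|V_0|$, and the $t$-th summand has norm at most $\rho_t\snorm{Y}$. The triangle inequality finishes the proof.
\end{proof}

\section{Convergence Rate for Both Algorithms}\label{app:main}

\begin{theorem}\label{thm:steps}
Let Assumptions~\ref{a:cvx}--\ref{a:mix} hold, and recall that $\beta=eL$ and $\nu^2=4\sigma^2\log d/K$. Put
\[
(T,H^2)=(\tau,\ \tau^2\gE_M^*)\ \text{ for DFedDA},\qquad
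(T,H^2)=(\tau^2,\ \tau^3\gE_0/R)\ \text{ for DFedDA-GT}.
\]
If $0<\gamma\le1/(70T\beta)$, then
\[
\Err\le\frac{2D}{\gamma R}+60T\gamma\nu^2+4000\beta\gamma^2H^2 .
\]
\end{theorem}

\subsection{Proof of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
For both algorithms, Lemmas~\ref{lem:dev} and~\ref{lem:track} give $\delta\le\gamma(31TS+31T\nu+7H)$. By Cauchy--Schwarz, $\delta^2\le2000\gamma^2(T^2S^2+T^2\nu^2+H^2)$. So Lemma~\ref{lem:descent} gives
\[
\Err+\frac{S^2}\beta\le\frac{2D}{\gamma R}+(2\gamma+4000\beta\gamma^2T^2)(S^2+\nu^2)+4000\beta\gamma^2H^2 .
\]
The condition on $\gamma$ implies $2\gamma+4000\beta\gamma^2T^2\le60T\gamma\le1/\beta$, so we may drop $S^2$ from both sides.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta=\gamma/K$ with
\[
\gamma=\min\Big\{\frac1{70T\beta},\ \Big(\frac{D}{\beta H^2R}\Big)^{1/3},\ \Big(\frac{D}{T\nu^2R}\Big)^{1/2}\Big\},
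\]
omitting any entry whose denominator is zero. Theorem~\ref{thm:steps} gives
\[
\Err\lesssim\frac{T\beta D}R+\frac{(\beta H^2D^2)^{1/3}}{R^{2/3}}+\nu\Big(\frac{TD}R\Big)^{1/2}.
\]
The two choices of $(T,H^2)$ give the two bounds.
\end{proof}

\subsection{Proof of the Three Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $\bar w_r=\nabla h^*(\bar z_r)$ and $\varepsilon=\frac1R\sum_{r<R}\E\{f(\bar w_r)-f(w^*)\}$. Apply Lemma~\ref{lem:smooth} to $f_m$ at $w=w_{r,k}^m$, taking the upper bound with $v=\bar w_r$ and the lower bound with $v=w^*$. Subtracting,
\begin{equation}\label{eq:three}
f_m(\bar w_r)-f_m(w^*)+\frac1{2\beta}\norm{\nabla f_m(w)-\nabla f_m(w^*)}_p^2
\le\inner{\nabla f_m(w)}{\bar w_r-w^*}+\frac\beta2\norm{w-\bar w_r}_q^2 .
\end{equation}
Take expectations and average over $r,k,m$. Since $\bar w_r$ is determined before round $r$, we may replace $\nabla f_m(w)$ in the inner product by the stochastic gradient. The stochastic gradients of round $r$ average to $\bar x_r$, because $\sum_m\nabla f_m(w^*)=0$. Also $\norm{w_{r,k}^m-\bar w_r}_q\le\norm{z_{r,k}^m-\bar z_r}_p$ by Lemma~\ref{lem:mirror}. Hence
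\begin{equation}\label{eq:avg}
\varepsilon+\frac{S^2}{2\beta}\le\frac1R\sum_{r<R}\E\inner{\bar x_r}{\bar w_r-w^*}+\frac\beta2\delta^2 .
\end{equation}

Let $\Phi(z)=h(w^*)+h^*(z)-\inner{z}{w^*}$. Then $\Phi\ge0$ by the Fenchel--Young inequality, and $\Phi(\bar z_0)=D$. By \eqref{eq:mean} and Lemma~\ref{lem:smooth} for $h^*$,
\[
\Phi(\bar z_{r+1})\le\Phi(\bar z_r)-\gamma\inner{\bar x_r}{\bar w_r-w^*}+\frac{\gamma^2}2\norm{\bar x_r}_p^2 .
\]
Sum over $r$, and use $\E\norm{\bar x_r}_p^2\le|X_r|^2$ and \eqref{eq:X}. This gives
\begin{equation}\label{eq:regret}
\frac1R\sum_{r<R}\E\inner{\bar x_r}{\bar w_r-w^*}\le\frac D{\gamma R}+\frac\gamma2(S+\nu)^2 .
\end{equation}

It remains to pass to the outputs. Co-coercivity of $f$ gives $\frac1{2\beta}\norm{\nabla f(\bar w_r)}_p^2\le f(\bar w_r)-f(w^*)$. So by smoothness and Young's inequality, for every $w$,
\begin{equation}\label{eq:local}
\begin{aligned}
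f(w)-f(w^*)&\le f(\bar w_r)-f(w^*)+\frac1{2\beta}\norm{\nabla f(\bar w_r)}_p^2+\beta\norm{w-\bar w_r}_q^2\\
&\le2\{f(\bar w_r)-f(w^*)\}+\beta\norm{w-\bar w_r}_q^2 .
\end{aligned}
\end{equation}
Take $w=w_{r,0}^m$ and average. By convexity of $f$, $\Err\le2\varepsilon+\beta\delta^2$. Together with \eqref{eq:avg} and \eqref{eq:regret}, this is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Let $V_r=Z_r(I-J)$, so that $V_0=0$. Since $UJ=JU$ and $B_rJ=0$, \eqref{eq:Z} gives
\begin{equation}\label{eq:V}
V_{r+1}=V_rU-\gamma\big(X_r(I-J)+B_r\big)U .
\end{equation}
By Lemma~\ref{lem:gossip}, \eqref{eq:nonexp} and \eqref{eq:X}, $\snorm{V}\le3\tau\gamma\big(2(S+\nu)+\snorm{B}\big)$. Moreover $Z_{r,k}-Z_rJ=V_r-\gamma(X_{r,k}+\frac kKB_r)$, so $\delta\le\snorm{V}+\gamma(S+\nu+\snorm{B})$. The claim follows since $\tau\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
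For DFedDA, $b_r^m=\nabla f_m(w^*)$ for all $r$. For DFedDA-GT, apply Lemma~\ref{lem:gossip} to \eqref{eq:B}. Here $|B_0|^2=\gE_0$, and the input $Y_r=-X_r(I-U)$ has $\snorm{Y}\le2(S+\nu)$ by \eqref{eq:nonexp} and \eqref{eq:X}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Initialization of the Trackers}\label{app:init}

Let $G^*$ have columns $\nabla f_m(w^*)$. If $C_0=-\hat G(I-W)$ with $W$ doubly stochastic, then $C_0\one=0$ and
\begin{equation}\label{eq:B0}
B_0=G^*W-(\hat G-G^*)(I-W).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:init}]
The bound on $C$ in (a) follows directly from Theorem~\ref{thm:main}. Suppose that each column of $\hat G$ averages $n$ stochastic gradients at $w_0$. Strong convexity of $h$ gives $\norm{w_0-w^*}_q^2\le2D$. So by \eqref{eq:B0}, \eqref{eq:nonexp} and Lemma~\ref{lem:noise},
\[
\gE_0^{1/2}\le|G^*W|+2\beta(2D)^{1/2}+2\sigma(2p/n)^{1/2}.
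\]
Taking $n=1$ and $W=U$ completes (a). In (b) we have $n=K$, and either $G^*W=0$ or, by \eqref{eq:decay}, $|G^*W|^2\le L^2D$. Hence $\gE_0\lesssim L^2D+\nu^2$, and
\[
(L\gE_0D^2)^{1/3}\lesssim LD+(LD)^{1/3}(\nu\sqrt D)^{2/3}\lesssim LD+\nu\sqrt D .
\]
So the $\gE_0$ term in Theorem~\ref{thm:main} is dominated by the other two terms.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $\phi(t)=\sqrt{1+t^2}-1$ and $a=4R(R+1)$, and write $[w]_i$ for the $i$-th coordinate of $w$. Use exact gradients and
\[
U=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad
f(w)=\phi([w]_1-1)+\sum_{i\ge2}\phi([w]_i),\qquad
f_{1}=f+a[w]_1,\quad f_2=f-a[w]_1 .
\]
Then $w^*=(1,0,\dots,0)$, $\sigma_2=1/2$ and $0<\phi''\le1$, so the parameters are as stated. All coordinates but the first stay zero, and we identify vectors with their first coordinates. On this axis $\nabla h^*(z)=z/(p-1)$.

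Since $|\phi'|\le1$, we have $|x_r^m|\le1$. Hence $\bar z_r\le\gamma r$, and $y_r:=(x_r^1-x_r^2)/2$ lies in $[-1,1]$. Write $B_r=(b_r,-b_r)$ and $V_r=(v_r,-v_r)$. Then $v_0=0$, and $b_0=a/2$ by \eqref{eq:B0}. The recursions \eqref{eq:B} and \eqref{eq:V} read
\[
b_{r+1}=\tfrac12(b_r-y_r),\qquad v_{r+1}=\tfrac12\big(v_r-\gamma(y_r+b_r)\big).
\]
By induction $b_r\ge-1$ and $v_r\le2\gamma$ for all $r$, while $v_1\le2\gamma-\gamma a/4$. Therefore
\[
\sum_{r<R}z_{r,0}^1=\sum_{r<R}(\bar z_r+v_r)\le\gamma\big(R(R+1)-a/4\big)=0 .
\]
So $\hat w^1\le0$ for every $\gamma>0$, and $\Err\ge\phi(1)/2=(\sqrt2-1)/2>1/5$.
\end{proof}

\end{document}
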